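# AVERAGED DUALITY AND POLYNOMIAL DECISION RULES IN STOCHASTIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hanson [1] obtained Kuhn–Tucker conditions and a duality theorem for a stochastic programme in which some constraints hold on the average and others hold for every value of the data. His Euler equation is imposed at each value of the data, but his dual problem retains only its integral. When the activity may depend on the data, this dual can exceed the primal minimum. The natural repair is to retain the moments of the Euler equation up to degree $d$. This paper determines how well that repair can be guaranteed to work. The remaining error $\Delta_d$ is also the cost of restricting the activity to be a polynomial of degree $d$ in the data.

Throughout, the problem is convex, its functions and density are of class $C^2$, the data range over a cube, the feasible activities are bounded, and Slater's condition holds. Hanson assumed that the active constraints have independent gradients, and regarded this as a mild requirement. Under that assumption we find $\Delta_d=O(d^{-2})$.

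The main result is that no finite amount of smoothness can take the place of this assumption. For every finite $p$ and every $\varepsilon>0$ there is a single problem, with one random variable and finitely many constraints of class $C^p$, for which
$$\Delta_d\ge c\,d^{-1-\varepsilon}\qquad\text{for all }d\ge1 .$$
This is best possible in two respects. The $\varepsilon$ cannot be removed, since every problem with $n$ activity variables has $\Delta_d=O(d^{-1-1/(6n+3)})$. Nor can $p$ be infinite, since for $C^\infty$ functions $\Delta_d=O(d^{-2+\varepsilon})$ for every $\varepsilon>0$. Thus, over problems of all dimensions, the critical exponent is exactly 1 in each class $C^p$ with $2\le p<\infty$, and exactly 2 in the class $C^\infty$.

Restrictions on decision rules were examined by Garstka and Wets [2]. Computable bounds on the resulting loss are given for linear rules in [3] and for polynomial rules in [4]. Bertsimas and Goyal [5] proved lower bounds for affine rules in robust problems of growing dimension, and Giesen, Jaggi and Laue [6] treated piecewise constant approximation of solution paths. The closest rates known to us are those of Dong, Grigas and Gupta [7], which concern unconstrained strongly convex problems whose optimal rule is assumed to be smooth. Here nothing is assumed about the optimal rule, which may be discontinuous or not unique. We know of no earlier lower bound of the present kind. Our example also has an optimal value which is not a difference of convex functions of the data, in contrast with the result of [8] for copositive quadratic programmes with fixed matrices.

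Several devices are borrowed. Lemma 1 starts from the familiar binary-tree factorisation of an order relation and superposes scales in the manner of Assouad [9]. Its correction terms come from the Heisenberg group law, and the outcome resembles the fractal vertical curves of [10]. Approximating by polynomials and then restoring feasibility with a Slater point is a standard procedure (see for example [11]). The treatment of the $C^\infty$ case follows Yomdin's method [12].

## 2. Statement of the problem

Let the data $y$ range over $Y=[-1,1]^m$ with a probability density $\psi$ of class $C^2$ on $Y$. Let $\phi$, $g$ and $h$ be $C^2$ functions on $E_n\times Y$ with values in $E_1$, $E_r$ and $E_s$. We suppose that $\phi$ is convex in $x$ and that the components of $g$ and $h$ are concave in $x$. Superscripts denote components, the subscripts in $h_x$ and $h_y$ denote differentiation, and scalar products are written by juxtaposition.

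A *rule* is a bounded Borel function $x:Y\to E_n$. The problem is to choose a rule so as to

$$\text{minimise}\quad \int\phi(x(y),y)\psi(y)\,dy \tag{1}$$

$$\text{subject to}\quad \int g(x(y),y)\psi(y)\,dy\ge0 \tag{2}$$

$$\text{and}\quad h(x(y),y)\ge0\quad\text{for all }y\in Y. \tag{3}$$

Two further conditions are assumed throughout.

(A) The sets $X(y)=\{x:h(x,y)\ge0\}$ lie in a fixed ball.

(B) Some constant rule satisfies all the inequalities (2) and (3) strictly.

Let $v$ be the infimum in (1). Let $P_d$ be the space of rules which are polynomials of degree at most $d$ in each variable. Write $v_d$ for the infimum over feasible rules in $P_d$, and put
$$\Delta_d=v_d-v .$$

We say that the *constraint condition* holds if, whenever $x\in X(y)$, the gradients $h^k_x(x,y)$ of the vanishing components of $h$ are linearly independent. This is part of the condition imposed in [1]. It is assumed only where stated.

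The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3. Duality

Put $L=\phi\psi+\lambda g\psi+\mu h$. The *dual of degree* $d$ is to choose $x\in P_d$, a vector $\lambda\le0$ and a continuous function $\mu(y)\le0$ so as to

$$\text{maximise}\quad\int L\,dy\qquad\text{subject to}\quad\int wL_x\,dy=0\quad\text{for all }w\in P_d. \tag{4}$$

For $d=0$ the constraint is equation (19) of [1]. The following form of Wolfe duality identifies the error of (4).

**THEOREM 1.** *The supremum in* (4) *is* $v_d=v+\Delta_d$.

**PROOF.** Let $x^*\in P_d$ satisfy (2) and (3), and let $x,\lambda,\mu$ be feasible in (4). Since $L$ is convex in the activity and $x^*-x\in P_d$,
$$\int\phi(x^*,y)\psi\,dy\ge\int L(x^*)\,dy\ge\int\big[L(x)+(x^*-x)L_x(x)\big]dy=\int L(x)\,dy .$$
So the supremum is at most $v_d$.

For the converse let $T\ge1$, and minimise over $P_d$ the function
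$$\Phi_T(x)=\int\phi\psi\,dy+T\,\Big|\min\Big(\int g\psi\,dy,0\Big)\Big|^2+T\int|\min(h,0)|^2dy .$$
By (A), (B) and concavity, $|\min(h,0)|\ge c|x|$ for large $|x|$, while $\phi\ge-C(1+|x|)$. Hence minimisers $x_T$ exist. They are bounded independently of $T$, since $\Phi_T(x_T)\le v_d$.

Put $\lambda=2T\min(\int g\psi\,dy,0)$ and $\mu=2T\min(h,0)$, evaluated at $x_T$. The stationarity of $x_T$ is then the constraint in (4), and the dual objective is at least $\Phi_T(x_T)$. Every limit point of $x_T$ as $T\to\infty$ is feasible, so $\Phi_T(x_T)\to v_d$. ∎

**EXAMPLE.** Take $m=n=1$, $r=0$, $\psi=\frac12$, $\phi=xy$ and $h=1-x^2$. The functions are polynomials and the constraint condition holds. Here $v=-\frac12$ and $v_0=0$, so the equality of values in Theorem 3 of [1] fails if the activity may depend on $y$.

A feasible $x\in P_d$ has excess cost
$$\tfrac12\int_0^1y\,[2+x(y)-x(-y)]\,dy .$$
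The bracket is non-negative. For $d\ge1$, Bernstein's inequality gives $|x'|\le2d$ on $[-\frac12,\frac12]$, so the bracket is at least 1 for $y\le1/(4d)$. Therefore
$$\Delta_d\ge\frac1{64d^2}. \tag{5}$$

## 4. A lower bound

**THEOREM 2.** *Let $p\ge2$ be an integer and let $0<\varepsilon<1$. There is a problem of the kind described in Section 2, with $m=1$, $r=0$, $\psi=\frac12$, $\phi$ linear, $h$ of class $C^p$ and $n=O((p/\varepsilon)^5)$, such that*
$$\Delta_d\ge c\,d^{-1-\varepsilon}\qquad\text{for all }d\ge1 .$$
*The same bound holds for the excess cost of every feasible piecewise affine rule with at most $d$ pieces, wherever its break points are placed. Moreover $V(y)=\min\{\phi(x,y):x\in X(y)\}$ is not a difference of convex functions.*

Two lemmas are needed. The first represents a long order relation by scalar products in a fixed dimension, with a margin which decreases very slowly.

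**LEMMA 1.** *For $0<\alpha\le\frac12$ there are an integer $\nu=O(\alpha^{-4})$ and a constant $c>0$ with the following property. For every integer $b\ge2$ there are vectors $w_i,u_i\in E_\nu$, $0\le i<b$, with $\|w_i\|_1\le1$ and $\|u_i\|_\infty\le1$, such that*
$$w_iu_i=0,\qquad \operatorname{sgn}(i-j)\,w_iu_j\ge\kappa:=c\,b^{-\alpha}\quad(i\ne j). \tag{6}$$

**PROOF.** Choose an integer $\Lambda\ge2$ of order $\alpha^{-1}\log(1/\alpha)$ such that $\rho=1/(24\Lambda)$ satisfies $\rho^2\ge2^{-\alpha\Lambda}$. Regard the integers $a$ with $0\le a<2^\Lambda$ as binary words of length $\Lambda$. Take orthonormal vectors indexed by the non-empty binary words of length at most $\Lambda$.

Let $\bar u_a$ be the sum of the vectors indexed by the prefixes of $a$. To form $\bar w_a$, change the last letter of each prefix of $a$ and add the corresponding vectors, with sign $+$ if that letter was 1 and sign $-$ if it was 0. Only the first disagreement between two words contributes to their product, so $\bar w_a\bar u_{a'}=\operatorname{sgn}(a-a')$. All these vectors have squared length $\Lambda$.

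By the Johnson–Lindenstrauss lemma [13], any $Q$ unit vectors can be mapped into dimension $O(\theta^{-2}\log Q)$ with all scalar products, including squared lengths, changed by at most $\theta$. Taking $\theta=1/(8\Lambda)$, we map our vectors into dimension $O(\Lambda^3)$ with errors at most $\frac18$. Then append the coordinate 1 to $\bar u_a$ and the coordinate $-\bar w_a\bar u_a$ to $\bar w_a$. Keeping the same names, we have
$$\bar w_a\bar u_a=0,\qquad \operatorname{sgn}(a-a')\,\bar w_a\bar u_{a'}\ge\tfrac34\quad(a\ne a'),\qquad|\bar w_a|^2,\,|\bar u_a|^2\le2\Lambda .$$

Let $T$ be the least integer with $2^{\Lambda T}\ge b$. Write $i$ in base $2^\Lambda$ with digits $i_0,\dots,i_{T-1}$, the leading digit first, and define
$$w_i=\Big(\sum_l\rho^l\bar w_{i_l},\ \ -\sum_{l>k}\rho^{l+k}\bar w_{i_l}\bar u_{i_k},\ \ -1\Big),\qquad
u_j=\Big(\sum_k\rho^k\bar u_{j_k},\ \ 1,\ \ \sum_{l<k}\rho^{l+k}\bar w_{j_l}\bar u_{j_k}\Big).$$
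Then
$$w_iu_j=\sum_l\rho^{2l}\bar w_{i_l}\bar u_{j_l}+\sum_{l>k}\rho^{l+k}\bar w_{i_l}(\bar u_{j_k}-\bar u_{i_k})+\sum_{l<k}\rho^{l+k}(\bar w_{i_l}-\bar w_{j_l})\bar u_{j_k}.$$
This vanishes if $i=j$. Otherwise let $q$ be the first place at which the digits differ. Every term with an index less than $q$ vanishes. The term $l=q$ of the first sum has the sign of $i-j$ and modulus at least $\frac34\rho^{2q}$. The other terms have total modulus at most
$$4\Lambda\rho^{2q}\big[(1-\rho)^{-2}-1\big]\le12\Lambda\rho^{2q+1}=\tfrac12\rho^{2q}.$$
Hence $\operatorname{sgn}(i-j)\,w_iu_j\ge\frac14\rho^{2(T-1)}\ge\frac14b^{-\alpha}$. The norms of $w_i$ and $u_j$ are bounded in terms of $\Lambda$ alone, and division by this bound completes the proof. ∎

Now fix a number $M\ge1$ of levels, and take $\alpha=1/(M+1)$ in Lemma 1. Note that $\kappa\le1$. Put
$$\delta_l=(2b)^{-l},\qquad a_l=(\kappa/8)^l,\qquad\eta=\tfrac14\kappa a_M\delta_M,\qquad\omega=\kappa/(24b).$$
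For $j=(j_1,\dots,j_M)\in\{0,\dots,b-1\}^M$ let $I_j$ be the closed interval of length $\delta_M$ with left end $\sum_l2j_l\delta_l$. These $b^M$ intervals are disjoint and lie in $[0,1]$.

We construct a programme whose optimal activity reads the digits of its parameter $t$. At each level it selects one of $b$ affine pieces, and the selected piece subtracts one digit from $t$ for all later levels. Each level loses a factor of order $\kappa$. The much larger loss due to smoothing is incurred only once.

**LEMMA 2.** *There are $(4\nu)^M$ functions $F^k(z,t)$ on $E_{2\nu M}\times E_1$, of class $C^\infty$ and convex in $z$, with the following properties.*

(a) *For $|t|\le2$ their derivatives of orders $0,\dots,p$ are bounded by $C\omega^{-p}(1+|z|)$, where $C$ is independent of $b$.*

(b) *For $t\in I_j$,*
$$\min_z\max_kF^k(z,t)=(-1)^{j_M}\eta .$$
*The minimum is attained at a point $z(t)$ with $\|z(t)\|_\infty\le1$ which is affine in $t$ on $I_j$.*

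**PROOF.** Write $z=(\xi_1,\zeta_1,\dots,\xi_M,\zeta_M)$ with $\xi_l,\zeta_l\in E_\nu$. The index $k$ stands for a choice, at each level $l$, of a number $\sigma_l\in\{0,1\}$ and of one of the $2\nu$ signed coordinate vectors $e_l$ of $E_\nu$. For $1\le l\le M$ and $0\le i<b$ define the affine function
$$A^k_{l,i}(z)=a_l\,w_i\big(\delta_{l-1}\zeta_l-(2i+\sigma_l)\delta_l\xi_l\big)-2i\delta_l\sum_{q>l}a_q\,e_q\xi_q+\eta_{l,i},$$
where $\eta_{M,i}=(-1)^i\eta$ and $\eta_{l,i}=0$ for $l<M$. Put
$$\hat F^k(z,t)=\sum_la_l\,e_l(t\xi_l-\delta_{l-1}\zeta_l)+\sum_l\max_iA^k_{l,i}(z). \tag{7}$$

Fix an even $C^\infty$ probability density supported in $\|z\|_\infty\le1$, and rescale it to $\|z\|_\infty\le\omega$. Let $F^k$ be the convolution of $\hat F^k$ with it in the variable $z$. Then $F^k$ is smooth and convex in $z$, and $F^k\ge\hat F^k$ by Jensen's inequality. The first sum in (7) is unchanged by the convolution. The Lipschitz constant of the second sum, and its value at the origin, are bounded independently of $b$. This gives (a).

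Let $t\in I_j$, and put $t_0=t$ and $t_l=t_{l-1}-2j_l\delta_l$. Downward induction from $l=M$ shows that $0\le t_l\le\delta_l$. If the $l$th maximum in (7) is replaced by its term $i=j_l$, for every $l$, the result is
$$G^k(z,t)=(-1)^{j_M}\eta+\sum_la_l\Big[(e_l-w_{j_l})(t_{l-1}\xi_l-\delta_{l-1}\zeta_l)+(t_l-\sigma_l\delta_l)\,w_{j_l}\xi_l\Big]. \tag{8}$$
Choose $k$ at random so that $e_l$ has mean $w_{j_l}$ and $\sigma_l$ has mean $t_l/\delta_l$. This is possible because $\|w_{j_l}\|_1\le1$. Each bracket in (8) then has mean zero. Since $F^k\ge\hat F^k\ge G^k$, it follows that
$$\max_kF^k(z,t)\ge(-1)^{j_M}\eta\qquad\text{for every }z .$$

To obtain equality, define $z(t)$ by
$$\xi_l=u_{j_l},\qquad\zeta_l=(t_{l-1}/\delta_{l-1})\,u_{j_l}.$$
By (6) and (8), $G^k(z(t),t)=(-1)^{j_M}\eta$ for every $k$. As $G^k$ is affine in $z$ and the smoothing density is even, it is enough to show that $\hat F^k=G^k$ on the cube $\|z-z(t)\|_\infty\le\omega$.

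Let $i\ne j_l$ and $D=|i-j_l|$. At $z(t)$,
$$A^k_{l,i}-A^k_{l,j_l}=a_l\big[2(j_l-i)\delta_l+t_l-\sigma_l\delta_l\big]w_iu_{j_l}-2(i-j_l)\delta_l\sum_{q>l}a_q\,e_qu_{j_q}+(\eta_{l,i}-\eta_{l,j_l}).$$
The square bracket has the sign of $j_l-i$ and modulus at least $D\delta_l$. By (6) the first term is therefore at most $-\kappa a_l\delta_lD$. If $l<M$, the third term is zero and the second has modulus at most $\frac27\kappa a_l\delta_lD$, because $\sum_{q>l}a_q\le\kappa a_l/7$. If $l=M$, the second term is zero and the third is at most $2\eta=\frac12\kappa a_M\delta_M$. In both cases
$$A^k_{l,i}(z(t))-A^k_{l,j_l}(z(t))\le-\tfrac12\kappa a_l\delta_l . \tag{9}$$

In the maximum norm, each $A^k_{l,i}$ has Lipschitz constant at most $3a_l\delta_{l-1}=6ba_l\delta_l$. On the cube the difference in (9) thus changes by at most $12ba_l\delta_l\omega=\frac12\kappa a_l\delta_l$. So the term $i=j_l$ remains maximal there, as required. ∎

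**PROOF OF THEOREM 2.** Take $M=\lceil(2p+2)/\varepsilon\rceil$. For $q=1,2,\dots$ apply Lemma 2 with $b=2^q$, obtaining $F^k_q$, $\eta_q$ and $\omega_q$. The numbers of variables and of functions do not depend on $q$. Put
$$\tau_q=\frac1{3q(q+1)},\qquad y_q=\frac1{q+1}+\tau_q,\qquad\gamma_q=q^{-2}(\omega_q\tau_q)^p .$$
The map $t\mapsto y_q+\tau_qt$ takes $[-1,2]$ onto $[1/(q+1),1/q]$. Let $\chi\ge0$ be a $C^\infty$ function supported in $(-1,2)$ and equal to 1 on $[0,1]$. Define
$$H^k(z,y)=\sum_q\gamma_q\,\chi\Big(\frac{y-y_q}{\tau_q}\Big)F^k_q\Big(z,\frac{y-y_q}{\tau_q}\Big).$$
The terms have disjoint supports and are convex in $z$. By Lemma 2(a), the derivatives of the $q$th term up to order $p$ are bounded by $Cq^{-2}(1+|z|)$. Hence $H^k$ is of class $C^p$ and convex in $z$.

Let $K$ bound all the $|H^k|$ for $\|z\|_\infty\le1$ and $y\in Y$. Take the activity $x=(x^0,z)$, the objective $\phi=x^0$, and the constraints
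$$x^0-H^k(z,y)\ge0,\qquad1\pm z^i\ge0,\qquad K+2-x^0\ge0 .$$
Condition (A) is clear, and (B) holds at $(K+1,0)$. Also $n=2\nu M+1=O(M^5)$.

Fix $q$, and consider the $N=b^M$ intervals $y_q+\tau_qI_j$. Call such an interval even or odd according to the parity of $j_M$. As $b$ is even, the two kinds alternate. By Lemma 2(b), $V=\gamma_q\eta_q$ on the even intervals and $V=-\gamma_q\eta_q$ on the odd ones. Since $\eta_q\ge cb^{-M-1}$, $\omega_q\ge cb^{-2}$ and $q=\log_2b$,
$$\tau_q\gamma_q\eta_q\ge c\,b^{-M-2p-2}\ge c\,N^{-1-\varepsilon}. \tag{10}$$

Let $x$ be a feasible rule which is a polynomial of degree at most $d$, or is piecewise affine with at most $d$ pieces. Then $x^0$ changes sign at most $2d$ times. Take the least $q$ for which $N\ge8d$, so that $N\le2^{M+3}d$.

Pair each even interval with the following odd one. Feasibility makes $x^0$ positive on every even interval. So in all but at most $2d$ of the $N/2$ pairs, $x^0\ge0$ throughout the odd interval. On these odd intervals, of which there are at least $N/4$, replace $x$ by the minimiser supplied by Lemma 2(b). The rule remains feasible, and its cost falls by at least
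$$\frac12\cdot\frac N4\cdot\tau_q\delta_M\cdot\gamma_q\eta_q=2^{-M-3}\tau_q\gamma_q\eta_q\ge c\,d^{-1-\varepsilon}.$$
This proves the two lower bounds.

Finally, for any $q\ge2$, join the values of $V$ at the left ends of the $N$ intervals by chords. The slopes alternate in sign. By Cauchy's inequality the sum of their moduli is at least $2\gamma_q\eta_q(N-1)^2$, which tends to infinity by (10). So the total variation of the sequence of slopes is unbounded. All the points lie in $[0,\frac12]$, where the successive chord slopes of a convex function on $Y$ are bounded and monotone. Hence $V$ is not a difference of convex functions. ∎

## 5. Upper bounds

**THEOREM 3.** *For every problem of the kind described in Section 2 the following hold, with constants depending on the problem.*

(i) $\Delta_d=O(d^{-1-1/(6n+3)})$.

(ii) *If the constraint condition holds, or if $\phi-\alpha|x|^2$ is convex in $x$ for some constant $\alpha>0$, then $\Delta_d=O(d^{-2})$.*

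(iii) *If $\phi$, $g$ and $h$ are of class $C^\infty$, then $\Delta_d=O(d^{-2+\varepsilon})$ for every $\varepsilon>0$.*

After a translation we may suppose that the constant rule in (B) is 0. Choose $R$ and $\beta>0$ such that $|x|\le R$ on every $X(y)$, $h^k(0,y)\ge\beta$, and $\int g^j(0,y)\psi\,dy\ge\beta$. We first show how small violations of the constraints are removed.

**LEMMA 3.** *Let $\bar x\in P_{d_1}$ with $|\bar x|\le R'$ on $Y$. Let $e$ be a polynomial of degree at most $d_2$ in each variable, with $0\le e\le\beta$ on $Y$. Suppose that for all $j$, $k$ and $y$*
$$h^k(\bar x(y),y)\ge-e(y),\qquad\int g^j(\bar x,y)\psi\,dy\ge-\delta,\qquad\int e\psi\,dy\le\delta .$$
*Then $v_{d_1+d_2}\le\int\phi(\bar x,y)\psi\,dy+C\delta$, where $C$ depends only on $R'$ and the problem.*

**PROOF.** By concavity the rule $(1-e/\beta)\bar x$ satisfies (3). Its integrals in (1) and (2) differ from those of $\bar x$ by $O(\delta)$, so it violates (2) by at most $C_1\delta$, say. Multiplication by the constant $1-\min(1,C_1\delta/\beta)$ restores (2), preserves (3), and changes the cost by $O(\delta)$. ∎

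Next we introduce a smoothing operation. Let $\theta\in[-\pi,\pi]^m$ have independent components with Jackson's density, proportional to $(\sin\frac12N\theta^i/\sin\frac12\theta^i)^4$. This density is an even trigonometric polynomial of degree less than $2N$, and its second moment is $O(N^{-2})$; see [14, Chapter 7].

For $y=\cos u$ put $t=\cos(u+\theta)$, the cosines being taken componentwise. Write $\mathscr E$ for expectation with $y$ fixed. Relative to a fixed measure, $t$ has a density which is a polynomial in $y$ of degree at most $2N$ in each variable. Also
$$\mathscr E|t-y|^2\le CN^{-2},\qquad|\mathscr Et-y|\le CN^{-2}. \tag{11}$$
For every Borel function $f$ on $Y$ with $|f|\le1$ we have further
$$\Big|\int[\mathscr Ef(t)-f(y)]\psi\,dy\Big|\le CN^{-2},\qquad\Big|\int\mathscr E[f(t)(y-t)]\psi\,dy\Big|\le CN^{-2}. \tag{12}$$

To prove (12), put $\Psi(u)=2^{-m}\psi(\cos u)\prod|\sin u^i|$. The first integral equals
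$$\tfrac12\,\mathscr E\int f(\cos u)\,[\Psi(u+\theta)+\Psi(u-\theta)-2\Psi(u)]\,du,$$
taken over a period in each variable. The bracket is $O(|\theta|^2)$ unless the segment from $u-\theta$ to $u+\theta$ meets a hyperplane $u^i\in\pi\mathbb Z$. The exceptional $u$ have measure $O(|\theta|)$, and for them the bracket is $O(|\theta|)$. This proves the first estimate. It did not use the sign of $\psi$. Applying it to the pairs $(f,y^i\psi)$ and $(y^if,\psi)$ and subtracting gives the second.

For a rule $x$ let $W_N(x)$ be the supremum of $\sum_{i=1}^N|x(y_i)-x(y_{i-1})|$ over points $y_0,\dots,y_N$ of $Y$ lying in order on a line parallel to a coordinate axis. Repetitions are allowed.

**LEMMA 4.** *There are constants $C$ and $N_0$ such that, for every feasible rule $x$ and every $N\ge N_0$,*
$$v_{6N}\le\int\phi(x(y),y)\psi\,dy+CN^{-2}\big(1+W_N(x)\big).$$

**PROOF.** Put $\bar x(y)=\mathscr Ex(t)$, so that $\bar x\in P_{2N}$ and $|\bar x|\le R$. Let $f$ be any of $\phi,-g^j,-h^k$. Convexity, Taylor's theorem and (11) give
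$$f(\bar x(y),y)\le\mathscr Ef(x(t),y)\le\mathscr Ef(x(t),t)-\mathscr E[f_y(x(t),y)(t-y)]+CN^{-2}.$$
Let $t'=\cos(u+\theta')$ be an independent copy of $t$. By (11), the last expectation differs by $O(N^{-2})$ from
$$\tfrac12\,\mathscr E\big[\big(f_y(x(t),y)-f_y(x(t'),y)\big)(t-t')\big].$$
Since $f_y$ is Lipschitz in $x$ on $|x|\le R$, we obtain
$$f(\bar x(y),y)\le\mathscr Ef(x(t),t)+e(y),\qquad e(y)=C\big(N^{-2}+\mathscr E\,|x(t)-x(t')|\,|t-t'|\big). \tag{13}$$
Here $e$ is a polynomial of degree at most $4N$ in each variable, and $0\le e\le C/N$.

To estimate its integral, put $\Omega(a)=\int|x(\cos(u+a))-x(\cos u)|\,du$. Suppose first that $a$ is parallel to an axis and $|a|\le\pi/N$. In the integral along that axis, group together the $2N$ points spaced $\pi/N$ apart. The corresponding arcs from $u$ to $u+a$ do not overlap. After cutting them at $0$ and $\pi$, we obtain two ordered sequences of $O(N)$ points of $Y$, so the grouped integrand is at most $CW_N(x)$. Thus $\Omega(a)\le CW_N(x)/N$.

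As $\Omega$ is subadditive, $\Omega(a)\le C(|a|+N^{-1})W_N(x)$ for every $a$. Since $\Psi$ is bounded,
$$\int e\psi\,dy\le CN^{-2}+C\,\mathscr E\big[|\theta-\theta'|\,\Omega(\theta-\theta')\big]\le CN^{-2}\big(1+W_N(x)\big).$$
The result now follows from (12), (13) and Lemma 3. ∎

**PROOF OF THEOREM 3.** Since $\Delta_d$ does not increase with $d$, it suffices to consider $d=6N$.

(i) For $0<\alpha\le1$ replace $\phi$ by $\phi+\alpha|x|^2$. The constants below are independent of $\alpha$. The rules satisfying (3) form a closed bounded convex set in $L^2(\psi\,dy)$, so the modified problem has an optimal rule. By (B) and the Lagrange multiplier theorem for convex programmes, there is $\lambda\le0$ such that this rule satisfies $\lambda\int g\psi\,dy=0$ and minimises $\int f\psi\,dy$ subject to (3), where
$$f=\phi+\alpha|x|^2+\lambda g .$$
Comparison with the rule 0 gives $|\lambda|\le C$.

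Let $x(y)$ be the unique minimiser of $f(\cdot,y)$ on $X(y)$, and let $U(y)$ be the minimum. By (A) and (B), $x(y)$ is continuous. It agrees with the optimal rule almost everywhere for $\psi\,dy$. Hence it is feasible, and its original cost is at most $v+\alpha R^2$.

At each $y$ there is a Kuhn–Tucker multiplier $\mu(y)\le0$ for which
$$f(z,y)+\mu(y)h(z,y)\ge U(y)+\alpha|z-x(y)|^2\qquad\text{for all }z\in E_n. \tag{14}$$
Taking $z=0$ shows that $|\mu(y)|\le C$.

Restrict attention to a line parallel to an axis, and regard $y$ and $t$ as scalar coordinates on it. Put $\ell_0(z,y)=f_y(z,y)+\mu(y)h_y(z,y)$. From (14) and Taylor's theorem, with a fixed constant $K$,
$$\begin{aligned}U(t)&\ge f(x(t),t)+\mu(y)h(x(t),t)\\&\ge U(y)+\alpha|x(t)-x(y)|^2+\ell_0(x(t),y)(t-y)-K(t-y)^2 .\end{aligned}$$
Interchange $y$ and $t$ and add. With $\ell(z,y)=\ell_0(z,y)+2Ky$ this gives
$$\ell(x(y),t)-\ell(x(t),y)\ge\frac{2\alpha|x(t)-x(y)|^2}{t-y}\qquad(y<t). \tag{15}$$
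On $|z|\le R$ the function $\ell$ is bounded, and is Lipschitz in $z$, uniformly in $y$ and in the line.

Take $y_0<\dots<y_N$ and write
$$x_i=x(y_i),\qquad A_i=\ell(x_i,y_{i-1}),\qquad B_i=\ell(x_{i-1},y_i).$$
By (15) and Cauchy's inequality,
$$\alpha\Big(\sum|x_i-x_{i-1}|\Big)^2\le\sum(B_i-A_i). \tag{16}$$
Divide the ball $|z|\le R$ into $O(\rho^{-n})$ cells of diameter at most $\rho\le1$. Put two indices in the same class if their ordered pairs $(x_{i-1},x_i)$ occupy the same pair of cells. If $i<j$ belong to one class, then
$$B_i\le\ell(x_{j-1},y_i)+C\rho\le\ell(x_i,y_{j-1})+C\rho\le A_j+2C\rho .$$
The middle step follows from (15), and is an equality when $i=j-1$. So the sum of $B_i-A_i$ over a class with $N'$ members telescopes to at most $C(1+\rho N')$.

The right side of (16) is therefore at most $C(\rho^{-2n}+\rho N)$. Put $\gamma=1/(2n+1)$ and $\rho=N^{-\gamma}$. Then $W_N(x)^2\le CN^{1-\gamma}/\alpha$, and Lemma 4 gives
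$$\Delta_{6N}\le C\big(\alpha+N^{-2}+\alpha^{-1/2}N^{-(3+\gamma)/2}\big).$$
The choice $\alpha=N^{-1-\gamma/3}$ proves (i).

(ii) If $\phi-\alpha|x|^2$ is convex, the preceding argument applies with $f=\phi+\lambda g$, and $x$ is optimal for the original problem. Since
$$B_i-A_i\le\ell(x_i,y_i)-\ell(x_{i-1},y_{i-1})+C|x_i-x_{i-1}|,$$
inequality (16) gives $\alpha W_N^2\le C(1+W_N)$. So $W_N$ is bounded, and Lemma 4 gives the result.

Suppose instead that the constraint condition holds. By compactness there is $\beta_0>0$ such that, at all feasible points, the gradients $h^k_x$ of the components with $h^k\le\beta_0$ are uniformly linearly independent. Let $x$ be any feasible rule. Let $Z(t)$ be the $n\times m$ matrix of least norm satisfying $h^k_xZ+h^k_y=0$ at $(x(t),t)$ for these components. It is a Borel function of $t$, bounded independently of the rule. Put
$$z(t,y)=x(t)+Z(t)(y-t).$$

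For every $k$ we have $h^k(z(t,y),y)\ge-C|y-t|^2$. If $h^k(x(t),t)\le\beta_0$, this is Taylor's theorem. Otherwise it follows from
$$h^k(z(t,y),y)\ge\beta_0-C_1|y-t|\ge-C_1^2|y-t|^2/(4\beta_0).$$
Hence, by concavity and (11), the rule $\bar x(y)=\mathscr Ez(t,y)$ satisfies $h^k(\bar x(y),y)\ge-CN^{-2}$. It is uniformly bounded and belongs to $P_{2N+1}$.

For $f=\phi$ or $f=-g^j$, convexity and Taylor's theorem give
$$f(\bar x(y),y)\le\mathscr E\big[f(x(t),t)+f_1(t)(y-t)\big]+CN^{-2},$$
where $f_1=f_xZ+f_y$, evaluated at $(x(t),t)$, is bounded. By (12),
$$\int f(\bar x,y)\psi\,dy\le\int f(x,y)\psi\,dy+CN^{-2}.$$
Apply Lemma 3 with constant $e$, and take the infimum over $x$. This proves (ii).

(iii) The Chebyshev coefficients of a $C^\infty$ function on a box decrease faster than any power. So for any fixed $q$, each of the functions $f=\phi,-g^j,-h^k$ is within $O(D^{-q})$ of a polynomial of total degree at most $D$, in the $C^2$ norm on $\{|x|\le R\}\times Y$. Add a sufficiently large fixed multiple of $D^{-q}(1+|x|^2)$. We obtain polynomials $\tilde f$ which on this set are strictly convex in $x$ and satisfy
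$$f\le\tilde f\le f+CD^{-q}.$$

Consider the problem with these polynomials and the additional constraint $|x|^2\le R^2$. Its feasible rules are feasible for the original problem, and for large $D$ the rule 0 is strictly feasible. Conversely, a feasible rule of the original problem becomes feasible for the new one on multiplication by $1-C_1D^{-q}$, for a suitable $C_1$. So the new optimal value is at most $v+CD^{-q}$. As in (i), it is attained by a rule $x$ such that $x(y)$ is the unique minimiser of $\tilde\phi+\lambda\tilde g$ subject to $\tilde h\ge0$ and $|x|^2\le R^2$, for a fixed $\lambda\le0$.

We use the following consequence of effective quantifier elimination [15, Chapter 14]. Suppose a subset of the real line is defined by a first-order formula with given numbers of variables and of polynomials, all of degree at most $D\ge2$. Then it has at most $D^E$ connected components, where $E\ge1$ depends only on those two numbers.

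On a line parallel to an axis, the set where $x^i(y)>a$ has such a definition, with numbers depending only on $n$ and $s$. So along any ordered sequence on the line, $x^i$ crosses each level $a$ at most $2D^E$ times. Integration over $-R\le a\le R$ gives $W_N(x)\le CD^E$ for all $N$. Lemma 4, applied to the original problem, now yields
$$\Delta_{6N}\le C\big(D^{-q}+N^{-2}D^E\big).$$
Taking $q\ge2E/\varepsilon$ and $D=\lceil N^{\varepsilon/E}\rceil$ proves (iii). ∎

By (5), the exponent 2 cannot be increased under the constraint condition or for $C^\infty$ functions. By Theorem 2, the exponent in (i) cannot be replaced by any number greater than 1 which is independent of $n$, whatever finite order of smoothness is assumed. For fixed $p$ and large $n$, the two theorems place the critical exponent for $C^p$ problems between $1+1/(6n+3)$ and $1+O(pn^{-1/5})$. Its exact value for a given $n$ is not determined here.
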